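# Modified Stochastic Approximation with Unknown Errors: Conditions for Identifying Non-Monotone and Vector Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the observation scheme

$$Y_i=g(x_i+\xi_{i+1})+\varepsilon_{i+1}. \tag{1}$$

The levels $x_i$ are chosen by the experimenter, and $\{\xi_i\}$, $\{\varepsilon_i\}$ are independent i.i.d. sequences whose characteristic functions have no zeros. The function $g$ and both error laws are unknown. We prove that the laws of the responses determine $g$, up to a translation of its graph and within a stated class, in two cases.

In the first, $g$ is scalar and need not be monotone. It has a locally Lipschitz derivative, uniformly bounded variation in horizontal unit strips and a single root, which is simple, and it stays away from zero at infinity. In the second, $g$ is a smooth bi-Lipschitz map of $\mathbb R^d$ with bounded derivatives, and one of the characteristic functions decays at most polynomially.

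For centered errors we give an exact criterion for the root to be determined. Under this criterion, finite variances and a Lipschitz derivative, we construct an almost surely convergent procedure.

## 1 Introduction

The method of Robbins and Monro [3] finds the root $\theta$ of an unknown function from values observed with additive errors. Motivated by credibility theory, Rodkina and Lynch [4] placed the error in the argument and studied

$$x_{i+1}=x_i+\gamma_i\, g(x_i+\xi_{i+1}). \tag{2}$$

Their function satisfies a sign condition and need not be monotone. Their errors must fade: the conditional variances $\eta_i$ satisfy $\sum\gamma_i\eta_{i+1}<\infty$, although $\sum\gamma_i=\infty$. For identically distributed errors the drift of (2) is $Eg(x+\xi)$, which in general does not vanish at $\theta$. The Robbins–Monro procedure with errors in both variables was studied earlier by Dupač and Král [2].

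We ask whether the root can be found by any procedure when the errors persist and their laws are unknown. Without $\varepsilon$ the scalar problem is easy, because the sign condition gives $P\{g(x+\xi)>0\}=P\{\xi<\theta-x\}$. A response error of unknown law destroys this argument.

In statistics, (1) is called the Berkson model. Published identification results use a known law of $\xi$ (cf. [1]), a parametric form (cf. [8]), or an additional observed instrument together with injectivity of $g$ (cf. [6]). The closest result without side information is that of Schennach and Hu [7]. It concerns the different, classical model, in which a scalar argument is measured with error.

We use no side information. Theorem 1 replaces injectivity by the sign condition. Apart from condition (6), its assumptions on $g$ follow from those used for exponential stability in [4]. The sign condition matters: we give a smooth function with seven simple roots which is not identified even when $\varepsilon=0$. Theorem 2 treats smooth bi-Lipschitz maps in every dimension, when one characteristic function decays at most polynomially. Theorems 3 and 4 apply these results to the root. Our procedure is a minimum distance rule rather than a recursion, and no rate is claimed.

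## 2 Definitions and Auxiliary Lemmas

A *model* is a triple $(g,\mu,\nu)$, where $g:\mathbb R^d\to\mathbb R^d$ is continuous and $\mu,\nu$ are probability laws. Its response at the level $x$ is $g(x+\xi)+\varepsilon$, with independent $\xi\sim\mu$ and $\varepsilon\sim\nu$. It is *centered* if $E\xi=E\varepsilon=0$. Two models are *equivalent* if their responses have the same law at every level.

We identify a function with the measure having that density. The total variation (or $L^1$) norm is $\|\cdot\|$, the image of a measure $m$ under $g$ is $g_\#m$, and $\hat m(s)=\int e^{is\cdot x}m(dx)$. If $(g,\mu,\nu)$ and $(f,\mu_0,\nu_0)$ are equivalent, then

$$g_\#(u*\mu)*\nu=f_\#(u*\mu_0)*\nu_0,\qquad u\in L^1. \tag{3}$$

Let $\mathcal W$ be the space of $u\in L^1$ for which $\hat u$ has compact support. Let $\Pi$ be the closed group of periods of the derivative $Dg$, and let $L$ be its linear span. The letter $C$ denotes constants which may change.

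The first lemma is classical. It consists of Wiener's division lemma and spectral synthesis for subgroups (cf. [5], Chapter 7).

LEMMA 1. (a) Let $m$ be a finite complex measure, $u\in\mathcal W$, and $\hat m\ne0$ on $\operatorname{supp}\hat u$. Then $\hat u/\hat m$ is the transform of a member of $\mathcal W$. Consequently, if $\hat m$ has no zeros, $F\in L^\infty$ and $F*m=0$, then $F=0$.

(b) Let $H$ be a closed subgroup of $\mathbb R^d$, $F\in L^\infty$ and $\operatorname{supp}\hat F\subset H$. If $u\in L^1$ and $\hat u=0$ on $H$, then $\int uF=0$.

For a function $\varphi$ on $\mathbb R$ put $\varphi_r=r^{-1}\varphi(\cdot/r)$. Given $q\in(1,2]$, let $\rho$ be a real even Schwartz function with $\hat\rho=1$ on $[-1,1]$ and $\hat\rho=0$ outside $[-q,q]$. Then $\rho_r*\rho_{r'}=\rho_r$ whenever $r\ge qr'$.

LEMMA 2. If $m$ is a finite signed measure on $\mathbb R$ and $\|\rho_r*m-\rho_r\|\le1/2$, then $\rho_{qr}=\psi*m$ for some $\psi\in\mathcal W$ with $\|\psi\|\le2\|\rho\|$.

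PROOF. Put $e=\rho_r-\rho_r*m$. On the support of $\hat\rho_{qr}$ we have $\hat m=1-\hat e$. Take $\psi=\rho_{qr}*\sum_{j\ge0}e^{*j}$.

LEMMA 3. Let $(g,\mu,\nu)$ and $(f,\mu_0,\nu_0)$ be equivalent, and let $\hat\mu,\hat\nu$ have no zeros.

(a) The function $\hat\nu_0$ has no zeros. If $f=g(\cdot+z)-w$ and $\mu=\mu_0*\delta_z$, then $\nu_0=\nu*\delta_w$.

(b) If $\hat\mu_0$ has no zeros, then the Fourier multipliers $a=\hat\mu/\hat\mu_0$ and $b=\hat\nu_0/\hat\nu$ define bijections $A$ and $B$ of $\mathcal W$, and

$$g_\#(Au)*v=(f_\#u)*Bv,\qquad u,v\in\mathcal W. \tag{4}$$

PROOF. By Lemma 1(a), for every $t$ there is an $x$ with $Ee^{it\cdot g(x+\xi)}\neq0$. Comparing the characteristic functions of the responses at this level gives (a). For (b), use Lemma 1(a) to write $u=u_1*\mu_0$ and $v=v_1*\nu$. Apply (3) to $u_1$ and convolve with $v_1$.

## 3 Non-Monotone Functions

Let $d=1$. Consider the conditions

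$$g\in C^1,\qquad g'\text{ is locally Lipschitz}, \tag{5}$$

$$\sup_y\int_{\{x:\,|g(x)-y|<1\}}|g'(x)|\,dx<\infty, \tag{6}$$

$$(x-\theta)g(x)<0\ \text{ for }x\ne\theta,\qquad g'(\theta)\neq0,\qquad \liminf_{|x|\to\infty}|g(x)|>0. \tag{7}$$

Condition (6) holds if $g$ has finitely many intervals of monotonicity. It also holds if $g$ is Lipschitz and $g(x)+\lambda x$ is bounded for some $\lambda>0$.

THEOREM 1. Let $g$ satisfy (5)–(7), and let $\hat\mu,\hat\nu$ have no zeros. Let $(f,\mu_0,\nu_0)$ be any equivalent model in which $f$ satisfies (5) and (6). Then there are $z,w$ such that

$$f(x)=g(x+z)-w\ \text{ for all }x,\qquad \hat\mu(s)=e^{is\cdot z}\hat\mu_0(s)\ \text{ for all }s\perp L. \tag{8}$$

If $L=\{0\}$, then $\mu=\mu_0*\delta_z$ and $\nu_0=\nu*\delta_w$.

PROOF. The multipliers $a,b$ could a priori grow arbitrarily fast. We shall show that they are transforms of finite measures with equal total variations. This will exclude cancellation between different branches of $g$.

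*Step 1. Reductions.* Change the sign of all responses, so that $g'(\theta)>0$. Splitting the range of $g$ into unit intervals and using (6), we get

$$\int|v(y-g(x))|\,|g'(x)|\,dx\le C\sum_{k\in\mathbb Z}\sup_{[k,k+1]}|v|\le C(\|v\|+\|v'\|). \tag{9}$$

The same holds for $f$.

Call $x_1$ a *simple point* of $g$ if it lies in an open interval $I$ such that $g'>0$ on $I$ and $g^{-1}(g(I))=I$. The root is a simple point by (7). If $g'>0$ everywhere, all points are simple. At a simple point,

$$\big\|\rho_r(g-g(x_1))\,g'-\rho_{r/g'(x_1)}(\cdot-x_1)\big\|\to0\qquad(r\to0). \tag{10}$$

Near $x_1$ this follows by the substitution $x=x_1+rt$ and dominated convergence. Elsewhere $|g-g(x_1)|$ is bounded below, and the first inequality in (9) applies.

Let $u\in W^{1,1}$ and $v\in\mathcal W$. Apply (3) to $u'$, convolve with the bounded function $\int_{-\infty}^yv$, and integrate by parts. This gives

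$$\int(u*\mu)\,(v*\nu)(y-g)\,g'\,dx=\int(u*\mu_0)\,(v*\nu_0)(y-f)\,f'\,dx. \tag{11}$$

By (9) and dominated convergence, (11) also holds for $u=e^{-isx}$.

If $\hat\mu_0(s)=0$, it follows that $\int e^{-isx}\rho_r(g)g'\,dx=0$ for every $r$, since $v*\nu$ ranges over $\mathcal W$. This contradicts (10) at $x_1=\theta$. Thus all four characteristic functions have no zeros. Taking $u=1$ and a strictly positive $v\in\mathcal W$, we also see that $f'$ is positive somewhere.

Suppose that one function, say $g$, is affine with slope $\lambda$. Then $\int e^{itf(x+z)}\mu_0(dz)$ is a multiple of $e^{it\lambda x}$. By Lemma 1(a), so is $e^{itf(x)}$. Hence $f-g$ is constant and (8) holds. From now on neither function is affine.

The conclusion (8) is symmetric in the two models. After interchanging them if necessary, $g$ has a simple point $x_1$, and there is a point $x_2$ for which one of the following holds:

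(I) $f'(x_2)=0$;

(II) $f'>0$ everywhere and $f'(x_2)<g'(x_1)$.

Indeed, if $f'$ has a zero we have (I). Otherwise $f'>0$, and if $g'$ has a zero we interchange the models and have (I). If both derivatives are positive, any two unequal slopes give (II).

A translation of a graph can be absorbed in the error laws, and all responses can be rescaled. We may therefore assume that

$$x_1=x_2=0,\qquad g(0)=f(0)=0,\qquad g'(0)=1,\qquad \kappa:=f'(0)\in[0,1).$$

Put $J=g(I)$ and $h=(g|_I)^{-1}$. Choose $q$ so that $q^4\kappa<1$. From (4) and (11), for all $\lambda,y\in\mathbb R$ and $u,v\in\mathcal W$,

$$\int (Au)\,v(y-g)\,(g'-\lambda)\,dx=\int u\,(Bv)(y-f)\,(f'-\lambda)\,dx. \tag{12}$$

*Step 2. The operators have finite order.* Put $N(r)=\|A\rho_r\|$, and let $r$ be small.

Let $m$ be the reflection of the measure $\rho_r(g)g'\,dx$. By (10) and Lemma 2, $\rho_{q^2r}=\psi*m$ with $\|\psi\|\le C$. In (12) take $\lambda=y=0$, $v=\rho_r$ and $u=\psi(\cdot+z)$. The left side equals $(A\rho_{q^2r})(z)$. Integrating absolute values over $z$ gives

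$$N(q^2r)\le C\int|(B\rho_r)(-f)|\,|f'|\,dx\le
\begin{cases}Cr^{-1}\|B\rho_r\|&\text{in case (I)},\\ C\|B\rho_r\|&\text{in case (II)}.\end{cases} \tag{13}$$

In case (I) we used (9) and Bernstein's inequality.

Put $r'=r^{3/2}$ in case (I) and $r'=q\kappa r$ in case (II). In both cases $\int\rho(x)\rho_{r'}(\cdot-\kappa rx)\,dx=\rho_{r'}$. Therefore

$$\|\rho_{r'}*f_\#\rho_r-\rho_{r'}\|\le C\int|\rho(x)|\min\Big\{1,\frac{|f(rx)-\kappa rx|}{r'}\Big\}dx.$$

This tends to zero, because $f(rx)-\kappa rx=O(r^2)$ for fixed $x$. Lemma 2 gives $\rho_{qr'}=\psi*f_\#\rho_r$ for a new $\psi$ with $\|\psi\|\le C$. By (4),

$$\|B\rho_{qr'}\|=\|g_\#(A\rho_r)*\psi\|\le CN(r). \tag{14}$$

Combining (13) and (14), we obtain

$$N(q^3r^{3/2})\le Cr^{-3/2}N(r)\ \text{ in case (I)},\qquad N(q^4\kappa r)\le CN(r)\ \text{ in case (II)}.$$

In either case, iteration gives a sequence $r_n\downarrow0$ and an exponent $p$ with

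$$r_{n+1}\ge r_n^2,\qquad N(r_{n+1})\le(r_n/r_{n+1})^pN(r_n).$$

Also $N(r)\le\|\rho\|N(r_n)$ for $r\ge qr_n$. Hence $N(r)\le Cr^{-2p}$ for $r\le1$. By (14), the same bound holds for $\|B\rho_r\|$.

Fix an integer $j>2p$. For $u\in\mathcal W$ write

$$u=u*\rho+\sum_{n\ge0}u_n,\qquad u_n=u*(\rho_{2^{-n-1}}-\rho_{2^{-n}}).$$

Then $\|u_n\|\le C2^{-nj}\|u^{(j)}\|$ and $Au_n=u_n*A\rho_{2^{-n-2}}$. Summing gives $\|Au\|\le C\|u\|_{W^{j,1}}$, and similarly for $B$.

Thus $A,B$ extend to bounded translation invariant maps $W^{j+1,1}\to W^{1,1}$. On $C_c^\infty$ they are convolutions with distributions, which we call $\alpha,\beta$. By density and (9), identities (4) and (12) hold for $u,v\in C_c^\infty$.

*Step 3. The support of $\beta$.* We claim that

$$f'(x_0)\le0\quad\Longrightarrow\quad\beta=0\ \text{ on }J-f(x_0). \tag{15}$$

Fix such an $x_0$ and a point $x^*\in I$. Note that $g'(x^*)\ne f'(x_0)$. Say that $P(k)$ holds if there are neighborhoods of $x^*-x_0$ and of $g(x^*)-f(x_0)$ on which, respectively,

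$$\alpha*\varphi_r=O(r^{-k}),\qquad\beta*\varphi_r=O(r^{-k})$$

uniformly as $r\to0$, for each $\varphi\in C_c^\infty$. The first derivatives of these functions are then $O(r^{-k-1})$.

By Step 2, $P(k_0)$ holds with $k_0=j+1$. Put $\delta=1/(2k_0)$. We show that $P(k)$ implies $P(k-\delta)$ for $0\le k\le k_0$. Let $\chi\in C_c^\infty$ be a probability density, and put $r''=r^{1+\delta}$.

First, for $x'$ near $x_0$, take in (12)

$$u=\varphi_r(\cdot-x'),\qquad v=\chi_{r''},\qquad y=g(x^*),\qquad\lambda=f'(x').$$

By (5) the right side is $O(r\,(r'')^{-k})=O(r^{1/2-k})$. Since $g^{-1}(J)=I$, the left integral extends only over $|x-x^*|\le Cr''$. It therefore equals

$$\big(1-\lambda/g'(x^*)+o(1)\big)\,(\alpha*\varphi_r)(x^*-x')+O(r^{\delta-k}).$$

The first factor is bounded away from zero. This gives the required bound for $\alpha$.

Next, for $y$ near $g(x^*)$, take

$$u=\chi_{r''}(\cdot-x_0),\qquad v=\varphi_r,\qquad\lambda=g'(h(y)).$$

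Now the left side is $O(r^{1/2-k})$, while the right side equals

$$\big(f'(x_0)-\lambda+o(1)\big)\,(\beta*\varphi_r)(y-f(x_0))+O(r^{\delta-k}).$$

This gives the bound for $\beta$.

After finitely many steps $P(k)$ holds with $k<0$. Then $\beta$ vanishes near $g(x^*)-f(x_0)$, which proves (15).

*Step 4. There is no cancellation.* Give the norm $+\infty$ to distributions which are not finite measures. The norm is then lower semicontinuous under convergence of distributions.

Let $m$ be a compactly supported probability measure. In (4) take $u=m*\chi_r$ and $v=\chi_r$, and let $r\to0$. We get

$$\|\beta*f_\#m\|\le\|\alpha*m\|. \tag{16}$$

Suppose now that $\operatorname{supp}m\subset-J$, and put $S(w)=-h(-w)$. In (12) take $\lambda=y=0$, $v=m*\chi_r$ and $u=\chi_r(\cdot+z)$, with $r$ small. The left side is $(\alpha*\chi_r*S_\#v)(z)$. Hence

$$\|\alpha*\chi_r*S_\#v\|\le\int|(\beta*v)(-f(x))|\,|f'(x)|\,dx.$$

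By (15), the integrand vanishes wherever $f'\le0$. We may thus replace $|f'|$ by $f'$, and a change of variables bounds the integral by $\|\beta*v\|\le\|\beta*m\|$. Letting $r\to0$ gives

$$\|\alpha*S_\#m\|\le\|\beta*m\|. \tag{17}$$

The map $T=f\circ S$ has $T(0)=0$ and $T'(0)=\kappa$, so it contracts a small interval to $0$. Let $m$ be a smooth probability density supported in that interval. Then $T^n_\#m\to\delta_0$, and by (16) and (17)

$$\|\beta*T^n_\#m\|\le\|\beta*m\|<\infty.$$

Therefore $\beta$ is a finite measure. Taking $m=\delta_0$ in (16) and (17), we find $\|\alpha\|=\|\beta\|$. The transforms of these measures are $a$ and $b$.

Put $G_x(z)=g(x+z)-f(x)$. Letting $u\to\delta_x$ and $v\to\delta_0$ in (4) gives $(G_x)_\#\alpha=\beta$. Hence $|\beta|\le(G_x)_\#|\alpha|$. The two sides have the same mass, so

$$(G_x)_\#|\alpha|=|\beta|\qquad\text{for every }x. \tag{18}$$

*Step 5. The measure $\alpha$ is atomic.* Let $\sigma\neq0$ be a finite positive measure such that $\tau=(G_x)_\#\sigma$ does not depend on $x$. We show that $\sigma$ has an atom, using Lévy's concentration function

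$$Q_\sigma(r)=\sup_z\sigma((z-r,z+r)).$$

Either $g'$ has a zero, or all points are simple and $g'$ is not constant. In both cases there are a point $x_3$, a simple point $x_4$ and numbers $\lambda,\lambda'$ with

$$|g'(x_3)|<\lambda<\lambda'<g'(x_4).$$

Choosing $x=x_3-z$ shows that $Q_\sigma(r)\le Q_\tau(\lambda r)$ for small $r$.

The points $w_x=g(x_4)-f(x)$ fill an interval $R$. Since $x_4$ is simple, for small $r$ and all $x$,

$$\tau((w_x-\lambda'r,w_x+\lambda'r))\le Q_\sigma(r),\qquad \tau((-\infty,w_x])=\sigma((-\infty,x_4-x]).$$

Letting $x\to\pm\infty$ in the second relation shows that $\tau$ is concentrated on $\overline R$. So centers in $R$ suffice in the definition of $Q_\tau$, and the first relation gives $Q_\tau(\lambda'r)\le Q_\sigma(r)$.

Consequently $Q_\sigma(r)\le Q_\sigma(\lambda r/\lambda')$. Iterating, we get $Q_\sigma(0+)>0$, so $\sigma$ has an atom.

If $z$ is an atom of $|\alpha|$, then by (18) the continuous function $x\mapsto G_x(z)$ takes values in the countable set of atoms of $|\beta|$. It is therefore constant. Thus the image under $G_x$ of the atomic part of $|\alpha|$ does not depend on $x$. By (18) the same is true of the nonatomic part, which must then vanish.

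Since $a(0)=1$, there is an atom $z$, and $f=g(\cdot+z)-w$ for some $w$. The difference of any two atoms is a period of $g'$. If $L=\{0\}$, it follows that $\alpha=\delta_z$, and Lemma 3(a) gives the last assertion. The theorem is proved.

## 4 Vector Functions

Let $d\ge1$. A map is *bi-Lipschitz* if it is a Lipschitz bijection of $\mathbb R^d$ with Lipschitz inverse. Every strongly monotone Lipschitz map is of this kind. Assume that

$$g\text{ is bi-Lipschitz and }C^\infty,\text{ and each derivative of positive order is bounded}, \tag{19}$$

$$|\hat\mu(s)|\ge c(1+|s|)^{-k}\ \text{ for all }s,\quad\text{or}\quad|\hat\nu(s)|\ge c(1+|s|)^{-k}\ \text{ for all }s, \tag{20}$$

for some $c,k>0$. One of the two errors may be Gaussian. The case of two nondegenerate Gaussian errors in dimension $d\ge2$ is not covered.

THEOREM 2. Let (19) and (20) hold, and let $\hat\mu,\hat\nu$ have no zeros. Then the conclusions of Theorem 1 hold, with $z,w\in\mathbb R^d$, for every equivalent model $(f,\mu_0,\nu_0)$ in which $f$ is bi-Lipschitz.

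PROOF. The maps $g_\#,f_\#$ are bounded and invertible on every $L^p$, and (3) extends to $u\in L^2$ and $u\in L^\infty$. If $\hat\mu_0(s)=0$, then $u=e^{-is\cdot x}$ gives $(g_\#u)*\nu=0$, contrary to Lemma 1(a). So Lemma 3 applies.

Let $A^t,B^t$ be the transposes of $A,B$. Their multipliers are $a(-s),b(-s)$. Let $X_j$ and $Z_j$ be the $j$-th columns of the bounded matrices $(Dg)^{-1}$ and $(Df)^{-1}$. The chain rule gives

$$X_j\cdot\nabla(v\circ g)=(\partial_jv)\circ g,\qquad Z_j\cdot\nabla(v\circ f)=(\partial_jv)\circ f\quad\text{a.e.}$$

*Step 1.* We prove that

$$\int(Au)\,X_j\cdot\nabla\varphi\,dx=\int u\,Z_j\cdot\nabla(A^t\varphi)\,dx,\qquad u,\varphi\in\mathcal W. \tag{21}$$

Let $H^\infty\supset\mathcal W$ be the intersection of the $L^2$ Sobolev spaces. By (19) it is preserved by composition with $g^{-1}$ and by multiplication by the entries of $X_j$.

Suppose that $\nu$ satisfies (20). Then $B^t$ preserves $H^\infty$. By (4), $\widehat{g_\#Au}=b\,\widehat{f_\#u}$, so Plancherel's theorem gives

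$$\int(Au)\,(v\circ g)\,dx=\int u\,\big((B^tv)\circ f\big)\,dx,\qquad v\in H^\infty.$$

For $v=\varphi\circ g^{-1}$ this shows that $(B^tv)\circ f=A^t\varphi$. Applying the same identity to $\partial_jv$ gives (21).

Suppose instead that $\mu$ satisfies (20). Then $A^{-1}$ preserves $H^\infty$, and (3) gives

$$\widehat{g_\#F}=b\,\widehat{f_\#A^{-1}F},\qquad F\in H^\infty.$$

Use this for $F=Au$ and for $F=\operatorname{div}(X_jAu)$. Since $g_\#\operatorname{div}(X_jAu)=\partial_jg_\#Au$ and $b$ has no zeros, we get

$$f_\#A^{-1}\operatorname{div}(X_jAu)=\partial_jf_\#u.$$

Pairing with $(A^t\varphi)\circ f^{-1}\in H^1$ gives (21).

*Step 2.* On functions with spectrum in a fixed ball, $A$ is convolution with an integrable function. We may therefore let $\varphi$ tend to $e^{is\cdot x}$ in (21), through the functions $e^{is\cdot x}\varphi_0(x/n)$ with $\varphi_0\in\mathcal W$ and $\varphi_0(0)=1$. Replacing $u$ by $e^{-is\cdot x}u$, we obtain

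$$\int(A_su)\,s\cdot X_j\,dx=a(s)\int u\,s\cdot Z_j\,dx, \tag{22}$$

where $A_s$ has the multiplier $a(\cdot+s)$.

Replace $s$ by $rs$, divide by $r$, and let $r\to0$. Since $A_{rs}u\to Au$ in $L^1$ and $s$ is arbitrary,

$$\int(Au)X_j\,dx=\int uZ_j\,dx. \tag{23}$$

Substituting (23) into (22) eliminates $f$:

$$\int\big(A_su-a(s)Au\big)\,s\cdot X_j\,dx=0,\qquad u\in\mathcal W. \tag{24}$$

*Step 3.* Consider the closed subgroup

$$H=\{\omega:\ a(\omega+s)=a(\omega)a(s)\text{ for all }s\}.$$

If $\omega\notin H$, this equality fails on a nonempty open set of $s$, and that set contains a basis of $\mathbb R^d$. For each $s$ in the basis, (24) and Lemma 1(a) show that $s\cdot X_j$ annihilates every member of $\mathcal W$ with spectrum near $\omega$. Hence $\operatorname{supp}\hat X_j\subset H$.

On $H$ the function $a$ is a continuous homomorphism with $a(-\omega)=\overline{a(\omega)}$. It is thus a character, and $a(\omega)=e^{i\omega\cdot z}$ on $H$ for some $z$. The transform of $Au-u(\cdot-z)$ vanishes on $H$. By Lemma 1(b) and (23), $Z_j=X_j(\cdot+z)$ a.e. for all $j$. Therefore $f=g(\cdot+z)-w$.

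If $e^{i\omega\cdot p}=1$ on $H$, the same argument applies with $z+p$, so $p\in\Pi$. By duality of closed subgroups, $H\supset L^\perp$. This gives the second part of (8), and Lemma 3(a) completes the proof.

## 5 Convergence to the Root

Let $(g,\mu,\nu)$ be a centered model which satisfies the assumptions of Theorem 1 or Theorem 2, and let $\theta$ be the root of $g$. A *rival* is a centered equivalent model whose function $f$ belongs to the class allowed in that theorem. Consider the condition

$$g\text{ is affine on }\theta+L. \tag{25}$$

It holds automatically if $Dg$ has no nonzero period.

THEOREM 3. If (25) holds, then $\theta$ is the only root of $f$ for every rival. If (25) fails, then for some centered error laws with finite variances, satisfying the same assumptions, there is a rival with $f(\theta)\ne0$.

PROOF. For $p\in\Pi$ the increment $g(x+p)-g(x)$ does not depend on $x$. It is continuous and additive in $p$, so it extends to a linear map $\Lambda$ on $L$.

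Let a rival be given, with $z,w$ as in (8). The orthogonal projections of $\mu$ and $\mu_0*\delta_z$ onto $L^\perp$ coincide. Comparing means gives $z\in L$. If $L=\{0\}$, then also $w=0$, and $f=g$.

If $L\neq\{0\}$, then $g$ is Lipschitz and the responses have means. Let $\bar g(x)$ be the average of $g(x+l)-\Lambda l$ over $l$ in the compact group $L/\Pi$. Averaging the equality of the mean responses gives

$$\int\bar g\,d\mu=\int\bar g\,d(\mu_0*\delta_z)-w.$$

Now $\bar g(x+l)=\bar g(x)+\Lambda l$ for $l\in L$, the projections onto $L^\perp$ coincide, and $\mu,\mu_0$ are centered. Hence $w=\Lambda z$.

Under (25) it follows that $f(\theta)=g(\theta+z)-\Lambda z=0$. In the setting of Theorem 2, $f$ is injective. In the setting of Theorem 1, $g$ is now affine and $f=g$. This proves the first assertion.

If (25) fails, choose $l\in L$ with $g(\theta-l)+\Lambda l\ne0$. Write $l=\sum r_ip_i$ as a finite sum with $r_i>0$ and $p_i\in\Pi$. Put $\zeta=\sum N_ip_i$, where the $N_i$ are independent Poisson variables with means $r_i$. Then

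$$g\big(x+(\zeta-l)\big)=\big[g(x-l)+\Lambda l\big]+\Lambda(\zeta-l).$$

This equates the responses of two centered models, one with an error only in the argument and one with an error only in the response. All their characteristic functions are bounded away from zero. The function $f=g(\cdot-l)+\Lambda l$ gives the required rival, and the proof is complete.

We now describe a minimum distance procedure (cf. [9]). For an integer $K$, let $\mathcal M_K$ consist of the centered models $(f,\mu_0,\nu_0)$ for which $|f(0)|$ and both second moments are at most $K$, and:

- in the setting of Theorem 1, $|f'(0)|$, the Lipschitz constant of $f'$ and the supremum in (6) are at most $K$;
- in the setting of Theorem 2, $f$ and $f^{-1}$ are $K$-Lipschitz.

By the theorems of Arzelà–Ascoli and Prokhorov and by Fatou's lemma, $\mathcal M_K$ is compact for locally uniform convergence of functions and weak convergence of laws. Fix a dense sequence in each $\mathcal M_K$.

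Take the levels $x_i$ in (1) i.i.d. standard normal and independent of the errors. Let $P_M$ be the law of $(x_1,Y_1)$ under the model $M$, and let $P_n$ be the empirical law of the first $n$ pairs. Put

$$D(P,P')=\sum_{j\ge1}2^{-j}\Big|\int\phi_j\,d(P-P')\Big|,$$

where $\{\phi_j\}$ is a convergence determining sequence of continuous functions bounded by $1$.

Find the least $K$ whose dense sequence contains a model $M$ with $D(P_M,P_n)<n^{-1/5}$. Let $M_n$ be the first such model and $g_n$ its function. Let $\theta_n$ be a root of $g_n$ nearest to the origin. If any of these objects does not exist, put $\theta_n=0$.

THEOREM 4. Let the true model be centered, have errors of finite variance, and satisfy (25). Assume either the conditions of Theorem 1 with $g'$ Lipschitz on $\mathbb R$, or those of Theorem 2. Then $\theta_n\to\theta$ a.s.

PROOF. The true model $M$ lies in some $\mathcal M_K$. Since $ED(P_n,P_M)^4\le Cn^{-2}$, the Borel–Cantelli lemma shows that a.s. $D(P_n,P_M)<\frac12n^{-1/5}$ for large $n$.

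The law $P_M$ depends continuously on the model. So for large $n$ the model $M_n$ exists and belongs to $\mathcal M_K$, and $P_{M_n}\to P_M$. Every limit point of $\{M_n\}$ has the same response laws as $M$ at almost every level, hence by continuity at every level. It is therefore a rival.

In the setting of Theorem 1, the proof of Theorem 3 now shows that $g_n\to g$ locally uniformly, and (7) gives $\theta_n\to\theta$. In the setting of Theorem 2, it shows that $g_n(\theta)\to0$, and $|\theta_n-\theta|\le K|g_n(\theta)|$. The theorem is proved.

EXAMPLE. a) The function $g(x)=-x-\sin x-\sin(\sqrt2x)$ is not monotone. It satisfies (5)–(7), and $g'$ is Lipschitz and has no nonzero period. Theorem 4 applies, for instance when both errors are Gaussian, and the procedure need not know this. In contrast, $g(x)=-2x-\sin x$ satisfies every condition imposed on $g$ in [4], but violates (25).

b) Uniqueness of the root cannot be dropped from Theorem 1. Let $p$ be a smooth 1-periodic function, equal to $1/2$ near $0$ and to $-1/2$ near $1/2$, whose zeros are simple and are exactly $\pm1/4+\mathbb Z$. Put

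$$g(x)=\begin{cases}1/2,&x\le0,\\ p(x),&0\le x\le7/2,\\-1/2,&x\ge7/2,\end{cases}\qquad f(x)=g(x)-g(x+1)+g(x+3).$$

Outside $(-1,0)\cup(5/2,7/2)$ we have $g(x)=g(x+1)$. On that set we have $g(x+1)=g(x+3)$. Hence, for every function $F$,

$$F(f(x))=F(g(x))-F(g(x+1))+F(g(x+3)).$$

Let $\mu_0$ have the density $e^{-|x|/4}/8$, and put $\mu=(\delta_0-\delta_1+\delta_3)*\mu_0$. This is a probability law, because $e^{-1/4}+e^{-1/2}>1$. Its transform has no zeros: if $|\zeta|=1$ and $1-\zeta+\zeta^3=0$, then $-\zeta$ and $\zeta^3$ would both be primitive cube roots of unity, which is impossible.

For every $\nu$, the models $(g,\mu,\nu)$ and $(f,\mu_0,\nu)$ are equivalent. Both functions satisfy (5) and (6), stay away from zero at infinity, and have nonperiodic derivatives. Each has seven simple roots. Those of $g$ span an interval of length $3$ and those of $f$ an interval of length $6$, so the functions are not translates of each other.

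## References

[1] A. Delaigle, P. Hall and P. Qiu, Nonparametric methods for solving the Berkson errors-in-variables problem, J. Roy. Statist. Soc. Ser. B, 68(2006), 201–220.

[2] V. Dupač and F. Král, Robbins–Monro procedure with both variables subject to experimental error, Ann. Math. Statist., 43(1972), 1089–1095.

[3] H. Robbins and S. Monro, A stochastic approximation method, Ann. Math. Statist., 22(1951), 400–407.

[4] A. Rodkina and O. Lynch, Exponential stability of modified stochastic approximation procedure, Appl. Math. E-Notes, 2(2002).

[5] W. Rudin, Fourier Analysis on Groups, Interscience, New York, 1962.

[6] S. M. Schennach, Regressions with Berkson errors in covariates—a nonparametric approach, Ann. Statist., 41(2013), 1642–1668.

[7] S. M. Schennach and Y. Hu, Nonparametric identification and semiparametric estimation of classical measurement error models without side information, J. Amer. Statist. Assoc., 108(2013), 177–186.

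[8] L. Wang, Estimation of nonlinear models with Berkson measurement errors, Ann. Statist., 32(2004), 2559–2579.

[9] J. Wolfowitz, The minimum distance method, Ann. Math. Statist., 28(1957), 75–88.
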